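# The Dimension of the Environment Variable in Distributionally-Aware Kernelized Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse kernelized bandits are studied under two models. One writes the output as a smooth function $f(x,W)$ of the arm and an environment variable. The other, the Probability Kernel Embedding (PKE) model, assumes that the kernel mean embedding of the output distribution is smooth in the arm. We determine when the second can be rewritten as the first. For a Matérn-$\nu$ input kernel and a Matérn-$\tau$ output kernel, all PKE environments with positive Hölder continuous densities can be generated by an $f\in C^s$ and a bounded $q$-dimensional $W$ if and only if $s\le\min\{q,\nu/(1+\tau)\}$. Thus, although the output is scalar, each further derivative costs one further dimension. As consequences, placing $f$ in a Matérn-$\kappa$ space requires $q\ge d+2\kappa$ for $d$-dimensional arms, and every kernel model with a known environment distribution that covers these environments has information gain growing faster than $\sqrt T$.

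## 1. Introduction

To optimize a risk measure such as Conditional Value-at-Risk (CVaR) over a continuum of arms, one must say how the output distribution varies with the arm. The environment-variable-function (EVF) model sets $y=f(x,W)$ and puts a kernel on the pair $(x,W)$ (Cakmak et al., 2020; Nguyen et al., 2021). Takemori (2022) proposed the PKE model as an alternative, arguing that $W$ is hard to design and may have a high dimension, which inflates regret bounds.

There is an obvious objection. Any family of distributions on the line is generated by its quantile function from a single uniform variable. This suggests that a one-dimensional $W$ always suffices. However, the EVF model also needs $f$ to be smooth, so we ask:

*Is every PKE environment a smooth EVF environment, and how many dimensions does its environment variable need?*

### Contributions

Let the input and output kernels be Matérn-$\nu$ and Matérn-$\tau$. For positive Hölder continuous densities, we show that the best smoothness of $f$ that can be guaranteed with a $q$-dimensional $W$ is exactly
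$$\min\Big\{q,\ \frac{\nu}{1+\tau}\Big\}.$$

(i) We construct environment variables attaining this exponent. The resulting $f$ can have many derivatives even when the densities are nowhere differentiable (§4).

(ii) We prove that neither term can be improved, even if the law of $W$ is tailored to the environment (§5).

(iii) We show that a Matérn-$\kappa$ EVF model needs $q\ge d+2\kappa$, and that this is sharp for large $\nu$. We also bound from below the information gain of arbitrary EVF kernels (§6).

The proofs are in the appendix.

## 2. Related Work

We begin with bandits. Guarantees for the EVF model involve the information gain on the joint space of $(x,W)$ (Nguyen et al., 2021; Margraf et al., 2026). Dey et al. (2026) study other risk-sensitive kernel bandits. The PKE condition is a form of the usual assumption on conditional mean embeddings, discussed by Klebanov et al. (2020). Takemori (2022, Remark 4.4) compares the two models informally. We know of no earlier bound on the dimension needed to convert one into the other.

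We turn to representations of probability kernels. A measurable $f$ always exists with $q=1$ (Kallenberg, 2002, Lemma 3.22), and continuous representations go back to Blumenthal & Corson (1970). The closest works are Quas (1991) and Jost et al. (2015; 2019), who construct smooth random maps on manifolds. To obtain higher derivatives, they assume that the densities are also smooth in the output variable. The PKE model gives no such smoothness, and our construction needs no derivative of the density in that variable.

Several of our tools have known origins. Drawing a random level and dividing its increment by its probability is the device of Rhee & Glynn (2015); we apply it to distribution functions. Gaining smoothness by spreading a one-dimensional parameter over a cube recalls Whitney (1935). Proving non-representability by entropy and category follows the treatment of Vitushkin's superposition theorem by Kolmogorov & Tikhomirov (1959). We handle the arbitrary law of $W$ by Maurey's sampling argument (Pisier, 1981).

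## 3. Problem Formulation

### The two models

Let $\mathcal X=[0,1]^d$ and $\mathcal Y=[0,1]$. Let $k$ be a Matérn-$\nu$ kernel on $\mathcal X$ and $l$ a Matérn-$\tau$ kernel on $\mathcal Y$, where $\nu,\tau>0$. Up to equivalent norms, their reproducing kernel Hilbert spaces (RKHSs) are the Sobolev spaces $\mathcal H_k=H^{\nu+d/2}$ and $\mathcal H_l=H^{\tau+1/2}$ (Wendland, 2004, Chapter 10).

A probability kernel $\rho$ from $\mathcal X$ to $\mathcal Y$ is a *PKE environment* if some bounded operator $\Theta:\mathcal H_k\to\mathcal H_l$ sends $k(\cdot,x)$ to the mean embedding of $\rho(x)$ for every $x$. Equivalently,
$$(\Theta^*\varphi)(x)=\mathbf E_{y\sim\rho(x)}[\varphi(y)]$$
defines a bounded operator from $\mathcal H_l$ to $\mathcal H_k$.

A *representation* of $\rho$ consists of a random element $W$ of a measurable space $\mathcal W$ and a measurable $f:\mathcal X\times\mathcal W\to\mathbb R$ such that $f(x,W)\sim\rho(x)$ for every $x$. It is *$q$-dimensional* if $\mathcal W=[0,1]^q$.

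### Assumption on the densities

**Assumption 3.1 (Regularity).** There are $\beta\in(0,1]$ and $R\ge1$ such that each $\rho(x)$ has a density satisfying
$$p(x,y)\ge 1/R,\qquad |p(x,y)-p(x,y')|\le R|y-y'|^\beta .$$
We then call $\rho$ *regular*. The exponent $\beta$ may be arbitrarily small.

**Remark 3.2.** Some assumption is necessary. If the supports of all $\rho(x)$ miss a common open interval, a continuous $f(\cdot,W)$ almost surely never crosses it. The mass on each side is then independent of $x$. In particular, a nonconstant environment with finitely many outputs has no continuous representation.

### Notation

We write $G(x,y)=\rho(x)([0,y])$ and $h_j=2^{-j}$. The space $C^s$ consists of functions whose derivatives up to order $\lceil s\rceil-1$ are bounded and Hölder with exponent $s-\lceil s\rceil+1$. On an $n$-dimensional cube, for $0<s<s'$, we use the standard facts
$$H^{s'+n/2}\subset C^s,\qquad C^{s'}\subset H^s,\qquad \|g\|_{C^s}\le C\|g\|_\infty^{1-s/s'}\|g\|_{C^{s'}}^{s/s'}. \tag{1}$$
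For a kernel $K$, the maximum information gain is $\gamma_{K,T}=\frac12\sup\log\det(I+K_T)$, where $K_T$ ranges over Gram matrices of $T$ points. Constants $C,c>0$ may depend on fixed parameters, but not on the scales $j,N$, the sign arrays $\xi$, or $T$.

## 4. Construction of Environment Variables

Indicator functions do not belong to $\mathcal H_l$. Nevertheless, the distribution function inherits part of the smoothness of $k$.

**Proposition 4.1.** *Let $\rho$ be a regular PKE environment and let $0<r<\nu(1+\beta)/(1+\beta+\tau)$. Then $\sup_y\|G(\cdot,y)\|_{C^r}$ is finite, with a bound that depends on $\rho$ only through $\beta$, $R$ and $\|\Theta\|_{\rm op}$.*

The next theorem involves no kernels.

**Theorem 4.2.** *Let $\rho$ be a regular probability kernel with $\sup_y\|G(\cdot,y)\|_{C^r}\le R$. For every $q\ge1$, it has a $q$-dimensional representation such that*
$$f\in C^s(\mathcal X\times[0,1]^q)\quad\text{for all } s<\min\{r,\ q(1+\beta)\}.$$
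*The law of $W$ and the bound on $\|f\|_{C^s}$ depend on $\rho$ only through $\beta,r,R$.*

**Remark 4.3.** Here is the idea. A quantile is rough in $x$ because coarse changes of the distribution drag it across fine oscillations of the density. We write $\rho$ as a mixture, with weights independent of $x$, in which each component carries only one scale. The quantile function of component $j$ is then smooth in $x$. It still has $2^j$ oscillations in the noise variable, and we store them in separate cubes of side roughly $2^{-j/q}$.

## 5. Lower Bounds

Let $E_\beta$ be the Banach space of continuous functions $u$ on $\mathcal X\times\mathcal Y$ with $\int u(x,y)\,dy=0$ for all $x$ and with finite norm
$$\|u\|=\|u\|_\infty+\sup_{x,\,y\ne y'}\frac{|u(x,y)-u(x,y')|}{|y-y'|^\beta}+\sup_{\|\varphi\|_l\le1}\Big\|\int\varphi(y)u(\cdot,y)\,dy\Big\|_k .$$
Let $\mathcal B_\beta=\{u:\|u\|<1/2\}$. Constants belong to $\mathcal H_k$, so each $u\in\mathcal B_\beta$ defines a regular PKE environment with density $1+u$. We identify $u$ with this environment. Put
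$$\tau_0=\tfrac12\min\{\tau,1\},\qquad n_0=\lceil\nu+d/2\rceil,\qquad \beta_0=\frac{d\tau_0}{2n_0}<\frac12 .$$

The first obstruction concerns the dimension. It applies to a generic environment and allows any law of $W$.

**Theorem 5.1.** *Let $0<\beta<\beta_0$. Every $u\in\mathcal B_\beta$ outside a meagre set has the following property. For all $q\ge1$ and $s>q(1+\beta)$, it has no $q$-dimensional representation with $f$ continuous and*
$$\int_{\mathcal X}\|f(x,\cdot)\|_{H^s}^2\,dx<\infty .$$

The second obstruction persists in every dimension, including infinite dimension.

**Theorem 5.2.** *For every $s>\nu/(1+\tau)$, some regular PKE environment has no representation, on any space $\mathcal W$, with $\sup_w\|f(\cdot,w)\|_{C^s}<\infty$.*

Together with §4, these theorems answer our question.

**Corollary 5.3.** *Let $q\ge1$ and $s>0$. Every regular PKE environment has a $q$-dimensional representation with $f\in C^s$ if and only if*
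$$s\le\min\Big\{q,\ \frac{\nu}{1+\tau}\Big\}.$$

## 6. Consequences for Kernelized Bandits

We first consider the standard choices of EVF kernel.

**Corollary 6.1.** *Let $K$ be a Matérn-$\kappa$ kernel on $\mathcal X\times[0,1]^q$.*

*(i) If every regular PKE environment has a representation with $f\in\mathcal H_K$, then $q\ge d+2\kappa$.*

*(ii) The converse holds whenever $\kappa+(d+q)/2\le\nu/(1+\tau)$.*

*(iii) Some regular PKE environment has no representation with $f\in C^\infty$ in any finite dimension. Hence it is not an EVF environment for any squared exponential or rational quadratic kernel.*

For example, three-dimensional arms and a Matérn-$5/2$ EVF kernel require at least eight environment dimensions, however large $\nu$ is.

One might hope to avoid this cost with another kernel or another kind of environment space. When the law of $W$ is known, and hence common to all environments, this is impossible.

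**Theorem 6.2.** *Let $0<\beta<\beta_0$ and $L>0$. Let $(\mathcal W,P_W)$ be any probability space. Let $K$ be a measurable kernel on $\mathcal X\times\mathcal W$, bounded by $1$, with separable RKHS. Suppose that every $u\in\mathcal B_\beta$ has a representation with $W\sim P_W$ and $\|f\|_K\le L$. Then, for all large $T$,*
$$\gamma_{K,T}\ge c\,T^{\frac{1+2\beta_0}{2+2\beta}},$$
*and this exponent exceeds $1/2$.*

**Remark 6.3.** (i) For such a model, a regret guarantee of order $\gamma_{K,T}\sqrt T$ is superlinear, and one of order $\sqrt{T\gamma_{K,T}}$ exceeds $T^{3/4}$. This concerns guarantees stated through information gain. It is not a lower bound on the actual regret of an algorithm.

(ii) In contrast, for $\tau=1/2$ and a fixed risk level, the PKE approach gives CVaR regret $\widetilde O(T^{(\nu+d)/(2\nu+d)})$ on the same class. To see this, round each output without bias to a neighbouring multiple of $1/T$. This changes CVaR by at most $1/T$. It preserves the PKE bound up to a constant, because piecewise linear interpolation is uniformly bounded on $H^1$.

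The hinge functions $y\mapsto(a-y)_+$, $a\in[0,1]$, are bounded in $H^1$. Hence CVaR is Hölder in $x$, and a grid of polynomially many arms suffices. Theorem 7.2 of Takemori (2022) then gives regret $\widetilde O(\sqrt{T\gamma_{k,T}})$, where $\gamma_{k,T}=\widetilde O(T^{d/(2\nu+d)})$ (Vakili et al., 2021). The regret exponent is below $3/4$ for $\nu>d/2$ and tends to $1/2$ as $\nu$ grows.

## 7. Conclusion

We found the exact trade-off between the dimension of an environment variable and the smoothness with which it can generate regular PKE environments. This confirms that the dimension cost which motivated the PKE model is unavoidable, even for scalar outputs. Our construction uses a singular law for $W$ when $q\ge2$, and we have not treated densities that are merely measurable. For Matérn EVF kernels, we have determined the least dimension only in the range of Corollary 6.1(ii).

# Appendix

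Appendices A, B and C contain the proofs for §4, §5 and §6, respectively.

## A. Proofs of the Upper Bounds

Put $g(x,y)=G(x,y)-y$ and extend it to an odd $2$-periodic function of $y$. Its derivative in $y$ is the even periodic extension of $p-1$, which is $\beta$-Hölder.

Let $S_j$ be the de la Vallée Poussin mean in $y$. It multiplies the coefficient of $\sin(\pi ny)$ by a number in $[0,1]$, equal to $1$ for $n\le2^j$ and to $0$ for $n\ge2^{j+1}$. Set $S_{-1}=0$. These means are uniformly bounded in the supremum norm, so Jackson's theorem gives
$$\|S_jg-g\|_\infty\le Ch_j^{1+\beta}. \tag{2}$$

### A.1. Proof of Proposition 4.1

By integration by parts, the $n$th sine coefficient of $g(x,\cdot)$ is $\frac{2}{\pi n}\mathbf E_{z\sim\rho(x)}[\cos(\pi nz)]$. Hence $(S_j-S_{j-1})g(\cdot,y)=\Theta^*\varphi_{j,y}$, where
$$\varphi_{j,y}(z)=\sum_{2^{j-1}<n<2^{j+1}}a_n\cos(\pi nz),\qquad |a_n|\le\frac{2}{\pi n}.$$
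Computing the periodic Sobolev norm, we obtain
$$\|\varphi_{j,y}\|_l^2\le C\sum_{2^{j-1}<n<2^{j+1}}n^{2\tau-1}\le Ch_j^{-2\tau}.$$

Choose $\nu'<\nu$ with $r/\nu'<(1+\beta)/(1+\beta+\tau)$. The function $\Theta^*\varphi_{j,y}$ has $C^{\nu'}$ norm at most $Ch_j^{-\tau}$ by (1), and supremum norm at most $Ch_j^{1+\beta}$ by (2). Interpolation bounds its $C^r$ norm by
$$C\,h_j^{\,1+\beta-(1+\beta+\tau)r/\nu'}.$$
The exponent is positive, so summing over $j$ proves the proposition. ∎

### A.2. Proof of Theorem 4.2

**Step 1: separating the scales.** Extend $g$ in $x$ to $\mathbb R^d$ by a linear extension operator that is bounded in both the supremum and $C^r$ norms. Then (2) remains valid.

Let $\eta$ be a real Schwartz function on $\mathbb R^d$ whose Fourier transform has compact support and equals $1$ near the origin. Put $b_j=h_j^{(1+\beta)/r}$. Let $g_j$ be the convolution in $x$ of $S_jg$ with $b_j^{-d}\eta(\cdot/b_j)$. All moments of $\eta$ of positive order vanish, so
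$$\|g_j-g\|_\infty\le C(h_j^{1+\beta}+b_j^r)\le Ch_j^{1+\beta}.$$

The difference $U_j=g_j-g_{j-1}$ has frequencies $O(1/b_j)$ in $x$ and $O(1/h_j)$ in $y$. Bernstein's inequality for band-limited functions gives
$$|\partial_x^a\partial_y^nU_j|\le C_{a,n}\,h_j^{1+\beta-n}\,b_j^{-|a|}. \tag{3}$$

**Step 2: the case $q=1$.** Let $s<\min\{r,1+\beta\}$. Increasing $s$ slightly, we may assume $s\neq1$. By (1) and (3),
$$\|U_j\|_{C^s}\le Ch_j^{1+\beta}\min\{b_j,h_j\}^{-s}.$$
This is summable, so $G\in C^s$ jointly.

Take $W$ uniform and $f(x,\cdot)=G(x,\cdot)^{-1}$. Then
$$|f(x,w)-f(x',w')|\le R\big(|w-w'|+\|G(x,\cdot)-G(x',\cdot)\|_\infty\big),$$
which settles the case $s<1$. If $1<s<2$, then $f$ is Lipschitz. Its gradient is $(-\nabla_xG,1)/p$ evaluated at $(x,f(x,w))$, and is therefore $(s-1)$-Hölder. From now on let $q\ge2$.

**Step 3: a mixture with fixed weights.** Fix a large integer $J$. Put $m_j=j^{-2}$ for $j>J$ and $m_J=1-\sum_{j>J}m_j$. Redefine $U_J=g_J$, and set
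$$G_j(x,y)=y+U_j(x,y)/m_j\qquad(j\ge J).$$

By (3), $\|\partial_yg_J-\partial_yg\|_\infty\le Ch_J^\beta$. Thus, for $J$ large and $x\in\mathcal X$,
$$\partial_yG_J\ge\frac1R-Ch_J^\beta-\frac1J\ge\frac1{2R},\qquad |\partial_yG_j-1|\le Cj^2h_j^\beta\le\frac12\quad(j>J).$$
Also $U_j(x,0)=U_j(x,1)=0$. Hence $G_j(x,\cdot)$ is an increasing bijection of $\mathbb R$ whose restriction to $[0,1]$ is a distribution function. By construction,
$$G=\sum_{j\ge J}m_jG_j. \tag{4}$$

Write the inverse of $G_j(x,\cdot)$ as $v\mapsto v+V_j(x,v)$. We claim that, on $\mathcal X\times\mathbb R$,
$$|\partial_x^a\partial_v^nV_j|\le C_{a,n}\,j^2h_j^{1+\beta-n}\,b_j^{-|a|}. \tag{5}$$
For the single index $j=J$, this follows from the implicit function theorem after enlarging the constants.

For $j>J$, put
$$\tilde U(x,y)=j^2h_j^{-1}U_j(b_jx,h_jy),\qquad \tilde V(x,v)=h_j^{-1}V_j(b_jx,h_jv).$$
By (3), $\tilde U$ and each of its derivatives are $O(j^2h_j^\beta)$. Moreover $\tilde V=-\tilde U(x,v+\tilde V)$. Differentiating repeatedly expresses each derivative of $\tilde V$ as a finite sum of nonempty products of derivatives of $\tilde U$, divided by powers of $1+\partial_y\tilde U\ge1/2$. So $\tilde V$ and each of its derivatives are $O(j^2h_j^\beta)$, which is (5).

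**Step 4: the environment variable.** Put
$$n_j=\lceil2^{j/q}\rceil,\qquad \lambda_j=\frac1{j(j+1)n_j}.$$
Since $q\ge2$, we may take $J$ so large that $h_j\le\lambda_j/4$ for all $j\ge J$.

The slab $(\frac1{j+1},\frac1j)\times(0,1)^{q-2}$ contains $n_j^{q-1}$ disjoint open cubes of side $\lambda_j$. Call their centres $z_{j,0},z_{j,1},\dots$. For $0\le i<2^j$, let
$$c_{j,i}=\big(ih_j,\ z_{j,\,i\bmod n_j^{q-1}}\big)\in[0,1]^q .$$
The open cubes of side $\lambda_j$ centred at the points $c_{j,i}$ are pairwise disjoint over all $j$ and $i$. Indeed, two centres with the same last $q-1$ coordinates have first coordinates at least $h_jn_j^{q-1}\ge2^{-j/q}\ge\lambda_j$ apart.

Draw $j\ge J$ with probability $m_j$. Given $j$, draw $i$ uniformly from $\{0,\dots,2^j-1\}$ and, independently, $v$ uniformly from $[0,1]$. Set
$$W=c_{j,i}+v\,(h_je_1+\tfrac14\lambda_je_2).$$
Then $W\in[0,1]^q$, and $W_1=h_j(i+v)$ is uniform on $[0,1]$ given $j$.

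**Step 5: the function.** Fix $\chi\in C_c^\infty((-\frac12,\frac12)^q)$ equal to $1$ on $[-\frac14,\frac14]^q$. With $w^{j,i}=(w-c_{j,i})/\lambda_j$, define
$$f(x,w)=w_1+\sum_{j\ge J}f_j(x,w),\qquad f_j(x,w)=\sum_i\chi(w^{j,i})\,V_j\big(x,\ h_j(i+4w^{j,i}_2)\big).$$

At the point $W$, only the term with the drawn indices contributes. Therefore
$$f(x,W)=W_1+V_j(x,W_1)=G_j(x,\cdot)^{-1}(W_1).$$
By (4), $f(x,W)\sim\rho(x)$.

The summands of $f_j$ have disjoint supports. By (5), its derivatives of order $n$ are bounded by $C_nj^2h_j^{1+\beta}\min\{b_j,\lambda_j\}^{-n}$. Interpolation gives
$$\|f_j\|_{C^s}\le Cj^2h_j^{1+\beta}\min\{b_j,\lambda_j\}^{-s}.$$
This is summable when $s<r$ and $s<q(1+\beta)$. Finally, $J$ and all constants depend on $\rho$ only through $\beta,r,R$. ∎

## B. Proofs of the Lower Bounds

### B.1. A family of perturbations

Fix $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le1$ and $\phi=1$ on $Z=[\frac14,\frac34]^d$. Fix a nonzero $\psi\in C_c^\infty((\frac14,\frac34))$ with $|\psi|\le1$ and $\int\psi=0$.

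For an integer $N$, put $M=\lceil N^{\tau_0/n_0}\rceil$ and $m=M^d$, so that $N^{2\beta_0}\le m\le CN$. Let $\psi_i(y)=\psi(Ny-i)$. For an array of signs $\xi=(\xi_{ai})$, indexed by $a\in\{0,\dots,M-1\}^d$ and $0\le i<N$, define
$$u_\xi(x,y)=N^{-\beta}\sum_{a,i}\xi_{ai}\,\phi(Mx-a)\,\psi_i(y).$$

**Lemma B.1.** *We have $\|u_\xi\|\le C$, uniformly in $N$ and $\xi$.*

*Proof.* The first two terms of the norm are bounded because $|u_\xi|\le N^{-\beta}$ and $|\partial_yu_\xi|\le CN^{1-\beta}$.

Let $\|\varphi\|_l\le1$. By (1), $\varphi$ has bounded $C^{\tau_0}$ norm. Since $\int\psi=0$, we get $|\int\varphi\psi_i|\le CN^{-1-\tau_0}$. Thus $\int\varphi(y)u_\xi(\cdot,y)\,dy$ is a combination of the disjointly supported functions $\phi(Mx-a)$ with coefficients $O(N^{-\tau_0})$. Its derivatives up to order $n_0$ are $O(M^{n_0}N^{-\tau_0})=O(1)$, which bounds its $\mathcal H_k$ norm. ∎

### B.2. Proof of Theorem 5.1

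We use the theorem of Birman & Solomjak (1967): for $s>q/2$ and $\varepsilon\le1$, the unit ball of $H^s([0,1]^q)$ has an $\varepsilon$-net in the supremum norm of size at most $\exp(C\varepsilon^{-q/s})$.

Fix $q$, a rational $s>q(1+\beta)$ and an integer $L$. Let $\mathcal R\subset\mathcal B_\beta$ consist of the environments having a $q$-dimensional representation with $f$ continuous and $\int\|f(x,\cdot)\|_{H^s}^2dx\le L$. There are countably many such sets, so it suffices to show that each is nowhere dense. Suppose that $\mathcal R$ is dense in a ball centred at $u_0$.

**Step 1: each sign can be read from a representation.** By Lemma B.1, there is $\theta>0$ such that $u_0+\theta u_\xi$ lies in that ball for all $N$ and $\xi$. Put
$$\Delta=\tfrac12\theta\|\psi\|_2^2N^{-1-\beta}.$$
For each $\xi$, choose an element of $\mathcal R$ within distance $N\Delta$ of $u_0+\theta u_\xi$, with a representation $(f_\xi,W_\xi)$ as above.

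For $z\in Z$, let $x_a=(a+z)/M$ and $e_{ai}=\int\psi_i(y)u_0(x_a,y)\,dy$. We have $\theta\int\psi_i(y)u_\xi(x_a,y)\,dy=2\Delta\xi_{ai}$ and $\|\psi_i\|_1\le1/N$. Hence
$$\xi_{ai}\big(\mathbf E[\psi_i(f_\xi(x_a,W_\xi))]-e_{ai}\big)\ge\Delta. \tag{6}$$

For $z$ uniform on $Z$, the mean of $m^{-1}\sum_a\|f_\xi(x_a,\cdot)\|_{H^s}^2$ is at most $2^dL$. By Markov's inequality and averaging over $\xi$, there is one $z$ for which at least half of the arrays satisfy
$$\sum_a\|f_\xi(x_a,\cdot)\|_{H^s}^2\le2^{d+1}Lm. \tag{7}$$
Fix this $z$. We show that each such array can be encoded with $o(mN)$ bits. Write $F_a=f_\xi(x_a,\cdot)$.

**Step 2: replacing the law of $W_\xi$ by a sample.** The density of $F_a(W_\xi)$ is at most $3/2$. So this variable lies in $I_i=[i/N,(i+1)/N]$ with probability at most $3/(2N)$, and $\psi_i(F_a(W_\xi))$ has variance at most $3/(2N)$.

Draw $S=\lceil C_1N^{1+2\beta}\log N\rceil$ independent copies $w_1,\dots,w_S$ of $W_\xi$. For a large constant $C_1$, Bernstein's concentration inequality shows that each of the bounds
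$$\Big|\frac1S\sum_n\psi_i(F_a(w_n))-\mathbf E[\psi_i(F_a(W_\xi))]\Big|\le\frac\Delta4,\qquad \frac{\#\{n:F_a(w_n)\in I_i\}}{S}\le\frac3N \tag{8}$$
fails with probability at most $2N^{-3}$. There are $O(N^2)$ pairs $(a,i)$. For large $N$, we can therefore fix a sample satisfying all these bounds.

**Step 3: encoding.** Let $\varepsilon=\Delta/(24\|\psi'\|_\infty)$. We record three items.

1. The integers $L_a=1+\lfloor\|F_a\|_{H^s}\rfloor$. Their sum is $O(m)$ by (7), so they take $O(m)$ bits.
2. For each $a$, an approximation of $F_a$ from a fixed $\varepsilon$-net of the ball of radius $L_a$. Since $q/s<1$, these take $O(m\varepsilon^{-q/s})$ bits in total.
3. The points $w_n$, rounded so that every $F_a$ changes by at most $\varepsilon$. Since $H^s\subset C^{1/2}$ and $L_a\le CN$, a grid of polynomial size suffices. These take $O(S\log N)$ bits.

The total length is
$$O\big(mN^{q(1+\beta)/s}+N^{1+2\beta}\log^2N\big)=o(mN),$$
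because $s>q(1+\beta)$ and $m\ge N^{2\beta_0}$ with $\beta_0>\beta$.

**Step 4: decoding.** The record determines every $F_a(w_n)$ within $2\varepsilon$, and $2\varepsilon<1/(4N)$ for large $N$. The function $\psi_i$ is supported in the middle half of $I_i$. So the approximation affects $\psi_i(F_a(w_n))$ only if $F_a(w_n)\in I_i$. By (8), it changes the sample average by at most
$$\frac3N\cdot2\varepsilon N\|\psi'\|_\infty=\frac\Delta4 .$$

The record thus determines each expectation in (6) within $\Delta/2$. The numbers $e_{ai}$ do not depend on $\xi$, so the record determines $\xi$. This is impossible for $2^{mN-1}$ different arrays and $o(mN)$ bits. ∎

### B.3. Proof of Theorem 5.2

We build a density pattern with which no polynomial curve can correlate. We then place it in boxes so small that every $C^s$ curve is nearly polynomial there.

Let $D=\lceil s\rceil$. Fix an even $\chi\in C_c^\infty((-1,1))$ with $0\le\chi\le1$ and $\chi(0)=1$. For $\Lambda\ge1$, put
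$$\Phi_\Lambda(z,v)=\chi(z)\chi(v)\cos(\Lambda z^D)\sin(\Lambda v).$$

**Lemma B.2.** *For every real polynomial $P$ of degree less than $D$,*
$$\Big|\int\Phi_\Lambda(z,P(z))\,dz\Big|\le C\Lambda^{-1/D}\,\big|\{z\in[-2,2]:|P(z)|\le2\}\big|,$$
*where $C$ depends only on $D$ and $\chi$.*

*Proof.* We use van der Corput's bound for polynomial phases (Stein & Wainger, 2001, Proposition 2.1), rescaled as follows. If $Q$ is a nonconstant real polynomial of degree at most $D$ and $I'\subset I$ are bounded intervals, then
$$\Big|\int_{I'}e^{i\Lambda Q}\Big|\le C_D|I|\,(\Lambda\operatorname{osc}_IQ)^{-1/D},$$
where $\operatorname{osc}_IQ=\sup_IQ-\inf_IQ$.

Let $I$ be a component of the set in the lemma on which the integrand is not identically zero. It contains a point with $|z|<1$ and $|P(z)|<1$. We claim that both phases $P\pm z^D$ have oscillation at least $c_D$ on $I$.

- If $|I|\ge1/(D2^D)$, this follows from Chebyshev's bound, since the leading coefficients are $\pm1$.
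- Otherwise $I\subset(-2,2)$, so $|P|=2$ at its endpoints. Then $\operatorname{osc}_IP\ge1$, whereas $\operatorname{osc}_Iz^D\le1/2$.

Now $\cos(\Lambda z^D)\sin(\Lambda P)$ is the average of the two functions $\sin(\Lambda(P\pm z^D))$. The amplitude $\chi(z)\chi(P(z))$ has total variation at most $C$, because $P$ has at most $D$ monotone pieces. Integration by parts bounds the integral over $I$ by $C\Lambda^{-1/D}|I|$. Summing over the components proves the lemma. ∎

**The environment.** Choose $0<s'<s$ and $0<\tau'<\tau$ with $\nu/s'<1+\tau'$. Then choose $\varepsilon>0$ and $\beta>0$ such that
$$\varepsilon n_0<1+\tau'-\frac\nu{s'},\qquad 2\varepsilon<\frac s{s'}-1,\qquad (1+\varepsilon)\beta<\frac{\varepsilon}{2D}.$$
At level $j$, write
$$h=2^{-j},\qquad b=h^{1/s'},\qquad \Lambda=h^{-\varepsilon},\qquad A=\Lambda^{-1/(2D)},$$
and define
$$u_j(x,y)=A\,\Phi_\Lambda\Big(\frac{x_1-1/2}b,\frac{y-1/j}h\Big)\prod_{i=2}^d\chi\Big(\frac{x_i-1/2}b\Big).$$
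For large $j$, its integral over $\mathcal Y$ vanishes by oddness. The first two terms of $\|u_j\|$ are at most $CA(\Lambda/h)^\beta$.

For the third term, note that $u_j/A$ is a product of a function of $x$ and a function of $y$. By scaling, the first factor has $\mathcal H_k$ norm at most $C\Lambda^{n_0}b^{-\nu}$.

Each moment of $\chi(v)\sin(\Lambda v)$ decays faster than any power of $\Lambda$, and is therefore $O(h^{\tau'})$. Expand $\varphi\in\mathcal H_l\subset C^{\tau'}$ about $1/j$ by Taylor's formula. This shows that its integral against the second factor is at most $Ch^{1+\tau'}\|\varphi\|_l$ in absolute value. Altogether,
$$\|u_j\|\le C\big(A(\Lambda/h)^\beta+\Lambda^{n_0}b^{-\nu}h^{1+\tau'}\big),$$
which decays geometrically in $j$.

Take $j_0$ so large that $u=\sum_{j\ge j_0}u_j$ belongs to $\mathcal B_\beta$. We also require that, for $j\ge j_0$, we have $b\le1/4$ and the intervals $[1/j-3h_j,1/j+3h_j]$ are disjoint subsets of $\mathcal Y$.

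**The contradiction.** Suppose that $u$ has a representation with $\sup_w\|f(\cdot,w)\|_{C^s}<\infty$. Let $x^0$ be the centre of $\mathcal X$. At level $j$, consider the random function
$$F(z)=\frac{f(x^0+bze_1,W)-1/j}{h},\qquad |z|\le2 .$$
Its marginal laws give
$$\mathbf E\int\Phi_\Lambda(z,F(z))\,dz=h\iint\Phi_\Lambda(1+A\Phi_\Lambda)\,dv\,dz=hA\|\Phi_\Lambda\|_2^2\ge chA \tag{9}$$
for large $j$, since $\|\Phi_\Lambda\|_2^2\to\frac14\|\chi\|_2^4$.

On the other hand, let $P$ be the Taylor polynomial of $F$ at $0$ of degree less than $D$. Uniformly in $W$ and $|z|\le2$, for large $j$,
$$|F-P|\le Cb^s/h\le C\Lambda^{-2}\le1 .$$
Hence $|\Phi_\Lambda(z,F)-\Phi_\Lambda(z,P)|\le C\Lambda^{-1}\mathbf 1\{|F|\le2\}$, and $|P|\le2$ implies $|F|\le3$. Since $\Lambda^{-1}\le\Lambda^{-1/D}=A^2$, Lemma B.2 yields
$$\Big|\int\Phi_\Lambda(z,F(z))\,dz\Big|\le CA^2\,\big|\{|z|\le2:|F(z)|\le3\}\big| .$$
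The densities are at most $3/2$, so the last measure has expectation at most $36h$. Comparing with (9) gives $A\le CA^2$. This is false as $j\to\infty$. ∎

### B.4. Proof of Corollary 5.3

For every $\beta>0$,
$$q(1+\beta)>q\qquad\text{and}\qquad\frac{\nu(1+\beta)}{1+\beta+\tau}>\frac\nu{1+\tau}.$$
Proposition 4.1 and Theorem 4.2, with $R$ enlarged if necessary, therefore give each regular PKE environment a representation with exponent strictly above $\min\{q,\nu/(1+\tau)\}$.

Conversely, Theorem 5.2 excludes $s>\nu/(1+\tau)$. If $s>q$, choose $\beta<\beta_0$ and $s'$ with $q(1+\beta)<s'<s$. The slices of any $f\in C^s$ are bounded in $H^{s'}$. Theorem 5.1 and Baire's theorem then supply a counterexample. ∎

## C. Proofs of the Consequences

### C.1. Proof of Corollary 6.1

We have $\mathcal H_K=H^\sigma$ with $\sigma=\kappa+(d+q)/2$. The inequality $\sigma\le q$ is equivalent to $q\ge d+2\kappa$.

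Every $f\in\mathcal H_K$ is continuous. By extension and Plancherel's theorem, it satisfies $\int\|f(x,\cdot)\|_{H^\sigma}^2dx<\infty$. If $\sigma>q$, Theorem 5.1 with small $\beta$ gives an environment with no such representation. This proves (i).

If $\sigma\le\min\{q,\nu/(1+\tau)\}$, then §B.4 provides $f\in C^s\subset H^\sigma$ for some $s>\sigma$. This proves (ii).

Part (iii) follows from Theorem 5.1, which holds for all $q$ simultaneously. ∎

### C.2. Proof of Theorem 6.2

Let $\pi$ be the product of Lebesgue measure on $\mathcal X$ and $P_W$. We first record a volume estimate.

**Lemma C.1.** *Suppose that $n$ functions of $\mathcal H_K$ norm at most $L$ are pairwise at distance at least $\varepsilon$ in $L^2(\pi)$. Then $\log n\le\gamma_{K,T}$ for every $T\ge64eL^2/\varepsilon^2$.*

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the integral operator of $K$ on $L^2(\pi)$. They sum to at most $1$. The functions lie in an ellipsoid with semi-axes $L\sqrt{\lambda_i}$. Let $j$ be the number of semi-axes of length at least $\varepsilon/4$, so that $j\le16L^2/\varepsilon^2\le T$.

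The projections onto the first $j$ axes are $\varepsilon/2$-separated. The open balls of radius $\varepsilon/4$ around them are disjoint and lie in twice the projected ellipsoid. Comparing volumes,
$$n^2\le\prod_{i\le j}\frac{64L^2\lambda_i}{\varepsilon^2}\le\prod_{i\le j}\frac{T\lambda_i}e .$$

Now draw $T$ independent points from $\pi$. The determinant $\det(I+K_T)$ is the sum of the principal minors of $K_T$, all of which are nonnegative. By the Cauchy–Binet formula and orthonormality of the eigenfunctions, each principal minor of order $j$ has expectation at least $j!\,\lambda_1\cdots\lambda_j$. Therefore
$$e^{2\gamma_{K,T}}\ge\mathbf E\det(I+K_T)\ge\frac{T!}{(T-j)!}\prod_{i\le j}\lambda_i\ge\prod_{i\le j}\frac{T\lambda_i}{e}\ge n^2 .\qquad∎$$

*Proof of Theorem 6.2.* By Lemma B.1, there is $\theta>0$ with $\theta u_\xi\in\mathcal B_\beta$ for all $N$ and $\xi$. Let $f_\xi$ represent this environment, and let $G_\xi$ be its distribution function. The Gilbert–Varshamov bound gives at least $e^{mN/8}$ arrays that differ pairwise in at least $mN/4$ entries.

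Take two of them, $\xi$ and $\xi'$, and put $\Psi(y)=\int_0^y\psi$. For any coupling of two real variables, their mean distance is at least the $L^1$ distance between their distribution functions. Thus, for $x\in(a+Z)/M$,
$$\mathbf E|f_\xi(x,W)-f_{\xi'}(x,W)|\ge\int_0^1|G_\xi-G_{\xi'}|(x,y)\,dy=2\theta\|\Psi\|_1N^{-2-\beta}\,\#\{i:\xi_{ai}\ne\xi'_{ai}\}.$$
Each set $(a+Z)/M$ has volume $2^{-d}/m$. Integrating over $x$ gives
$$\|f_\xi-f_{\xi'}\|_{L^2(\pi)}\ge\|f_\xi-f_{\xi'}\|_{L^1(\pi)}\ge cN^{-1-\beta}.$$

By Lemma C.1, whenever $T\ge CN^{2+2\beta}$,
$$\gamma_{K,T}\ge\frac{mN}8\ge\frac{N^{1+2\beta_0}}8 .$$
Taking the largest such $N$ proves the theorem. ∎
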